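# Linear Utilities Are Asymptotically Optimal for Individually Scored Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that weight each of $n$ experts in proportion to a positive score, where the score is an arbitrary function of that expert's own past losses. This class contains the Hedge Algorithm with any utility function and any prescribed step-sizes. For fixed $n$ and bounded losses, consider a worst-case regret guarantee of order $\sqrt T$ that is symmetric in the experts. We show that if such methods attain it as $T\to\infty$, then it is attained for every $T$, up to an additive $O(\ln n)$, by a method whose log-scores are linear in the losses. The guarantee may cover all intermediate times and all mixtures of experts at once. We also characterize the attainable guarantees by linear inequalities. For even $n$ and losses in $[-1,1]$, we deduce that the best asymptotic regret in the class is $2\sqrt{T\ln n}$ when $T$ is unknown, and $\sqrt{2T\ln(n/\sqrt2)}$ when it is known.

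**Keywords:** Hedge Algorithm, Utility Functions, Dual Averaging, Online Learning, Lower Bounds

## 1 Introduction

The Hedge Algorithm of Freund and Schapire [7] keeps one score per expert and updates it from that expert's loss alone. Baes and Bürgisser [2] view it as a subgradient method that perceives losses through a utility function, and they ask which perception is best. They discuss nonlinear candidates, among them the update of Arora, Hazan, and Kale [1] and utilities from Prospect Theory, and they optimize over the affine ones. For losses in $[-1,1]$, their regret bound is $\sqrt{2T\ln n}$ if the number $T$ of rounds is known, and about $2\sqrt{T\ln n}$ otherwise.

In this paper, we determine how much any other perception could achieve. We allow each score to be an arbitrary positive function of the expert's own history, with no continuity, monotonicity, or product form. We call the resulting deterministic methods *score rules*. Our main result, Theorem 3.1, concerns a fixed number of experts and symmetric guarantees of order $\sqrt T$. It states that whatever score rules guarantee asymptotically, rules with linear log-scores guarantee as well, simultaneously at all times and against all mixtures of experts. It also describes these guarantees exactly. For even $n$, it follows that the constant in the second bound of [2] cannot be improved by any score rule, and that the best improvement of the first bound replaces $n$ by $n/\sqrt2$.

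The closest earlier work is due to Gravin, Peres, and Sivan [8]. They consider log-scores equal to a learning rate times the cumulative gain. For even $n$, they prove that $\sqrt{2T\ln n}$ is asymptotically tight for constant or decreasing rates. For arbitrary rates they obtain about two thirds of this value, and they suggest raising the rate near the end. Fang, Harvey, Portella, and Friedlander [6] show that the horizon-free bound is tight for rates proportional to $1/\sqrt t$. Even-Dar, Kearns, Mansour, and Wortman [5] prove a trade-off between the regrets to the best and to the average expert for methods driven by differences of cumulative gains. Each of these results prescribes how a method uses the past, whereas a score rule may recognize a pattern of losses and change its behavior.

Lower bounds for unrestricted methods cannot settle our question. They match $\sqrt{2T\ln n}$ as $n\to\infty$ [4], but a recent method of Cai et al., as reported in [3], attains this value to leading order in $n$ without knowing $T$. Our results thus separate score rules from unrestricted methods.

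We fix the setting in Section 2. In Section 3, we state the main theorem and construct the linear rule by convex duality. Section 4 contains the adversary, which is the main step. We derive the optimal constants in Section 5, and we prove a refinement lemma in the Appendix.

## 2 Score rules

### 2.1 Scores and regret

We fix $n\ge2$. We write $\Delta_n$ for the standard simplex, $e_j$ for its vertices, $\mathbf 1$ for the all-one vector, $\bar e:=\mathbf 1/n$, and $\|\cdot\|$ for the maximum norm. In round $t$, a method chooses $x_t\in\Delta_n$ and then observes a vector $g_t\in[-1,1]^n$ of *gains*, that is, of negated losses. For the loss range $[-\mu,\rho]$ of [2], all regrets are multiplied by $(\mu+\rho)/2$. Let
$$\operatorname{sm}(\theta):=\Big[e^{\theta_j}\Big/\sum\nolimits_i e^{\theta_i}\Big]_{1\le j\le n}.$$

**Definition 2.1** *A score rule is a family of functions $U_{t,j}:[-1,1]^{t-1}\to\mathbb R$. It plays $x_t:=\operatorname{sm}(U_t)$, where $U_t$ has the coordinates $U_{t,j}(g_{1,j},\dots,g_{t-1,j})$. The rule is linear if $U_t=\sum_{l<t}k_{t,l}\,g_l$ for some real numbers $k_{t,l}$.*

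All the variants of the Hedge Algorithm in [2] are score rules. Methods whose scores use the learner's own loss, or a rate tuned on the losses of all experts, are in general not.

For a rule $A$ and $u\in\Delta_n$, let $R_t(A,u)$ be the supremum of $\sum_{l\le t}\langle u'-x_l,g_l\rangle$ over all gain sequences and all rearrangements $u'$ of $u$. This quantity is nonnegative and nondecreasing in $t$, since zero gains can be appended. It is convex and symmetric in $u$. In particular, it does not increase when $u$ moves towards $\bar e$, and its largest value is the usual worst-case regret $R_t(A,e_1)$.

### 2.2 Entropy and variance

Let $\mathrm{KL}(u\|q):=\sum_ju_j\ln(u_j/q_j)$, and let $d(u):=\mathrm{KL}(u\|\bar e)$ be the entropy prox-function. For $q=\operatorname{sm}(\theta)$ and $q'=\operatorname{sm}(\theta')$, we have the usual three-point identity
$$\langle u-q',\theta'-\theta\rangle=\mathrm{KL}(u\|q)-\mathrm{KL}(u\|q')-\mathrm{KL}(q'\|q).\tag{1}$$
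The derivative of $\operatorname{sm}$ at $\theta$ is $H(q):=\operatorname{diag}(q)-qq^T$. The largest variance of a gain vector under $q$ is
$$v(q):=\max_{\sigma\in\{\pm1\}^n}\langle\sigma,H(q)\sigma\rangle=\max_{\sigma\in\{\pm1\}^n}\big(1-\langle q,\sigma\rangle^2\big).$$
A *splitting* of $q$ is a maximizer $\sigma$ chosen uniformly at random. We put $v_n:=v(\bar e)$, which equals $1$ for even $n$ and $1-n^{-2}$ for odd $n$.

**Lemma 2.1** *For $q,q'\in\Delta_n$ with positive entries and $\underline v:=\min\{v(q),v(q')\}$, we have*
$$\|q'-q\|_1\le\sqrt{2\underline v\,\mathrm{KL}(q'\|q)}+4\,\mathrm{KL}(q'\|q).$$

**Proof**
Let $a:=\|q'-q\|_1$ and $q^s:=q+s(q'-q)$. For a suitable sign vector $\sigma$, we have $a=\langle q'-q,\sigma-\langle q^s,\sigma\rangle\mathbf 1\rangle$. As $v$ is $2$-Lipschitz for the $1$-norm, the Cauchy–Schwarz inequality gives $a^2\le(\underline v+2a)\sum_j(q'_j-q_j)^2/q^s_j$. Multiplying by $1-s$ and integrating over $[0,1]$, we obtain $a^2\le2(\underline v+2a)\mathrm{KL}(q'\|q)$. The claim follows. ■

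We will also use the following comparison.

**Theorem 2.1 (Theorem 4 in [9])** *Let $S$ and $S'$ be the sums of equally many draws from a finite population of numbers, without and with replacement, respectively. Then $Ef(S)\le Ef(S')$ for every continuous convex $f$.* ■

## 3 Score rules are no better than linear rules

### 3.1 Guarantees and balanced plans

**Definition 3.1** *A guarantee is a function $r:[0,1]\times\Delta_n\to[0,\infty)$ that is nondecreasing in its first argument and symmetric in its second. It is attainable if there are score rules $A_T$, for an infinite set of integers $T$, such that*
$$\limsup_{T\to\infty}\frac{R_{\lfloor\tau T\rfloor}(A_T,u)}{\sqrt T}\le r(\tau,u)\qquad\text{for all }\tau\text{ and }u.$$

A *scenario* of length $N$ consists of an index $\kappa\in\{1,\dots,N\}$, a comparator $u\in\Delta_n$, and vectors $\theta_1,\dots,\theta_{\kappa-1}\in\mathbb R^n$. We set $\theta_0:=0$ and $q_i:=\operatorname{sm}(\theta_i)$.

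**Definition 3.2** *A balanced plan is a random scenario with finitely many values such that*
$$E\big[1_{i<\kappa}\langle u-q_i,\theta_l\rangle\big]=0\qquad\text{for }1\le l\le i<N.\tag{2}$$
*We associate with it the numbers*
$$I_i:=E\big[1_{i<\kappa}\mathrm{KL}(q_i\|q_{i-1})\big],\qquad V_i:=E\big[1_{i<\kappa}\min\{v(q_{i-1}),v(q_i)\}\big].$$

Condition (2) holds, for instance, if $q_i$ is the conditional expectation of $u$ given $\kappa,\theta_1,\dots,\theta_i$.

**Theorem 3.1** *For a guarantee $r$, the following statements are equivalent.*

*(a) The guarantee $r$ is attainable.*

*(b) For every $N$, every balanced plan of length $N$, and all $0=t_0<t_1<\dots<t_N\le1$,*
$$E\,r(t_\kappa,u)\ \ge\ \sum_{i=1}^{N-1}\sqrt{2(t_i-t_{i-1})I_iV_i}.\tag{3}$$

*(c) For every $N$, there is a linear rule $A$ such that*
$$R_t(A,u)\le\sqrt N\,r(t/N,u)+5\,d(u)+2\qquad\text{for all }t\le N\text{ and }u\in\Delta_n.$$

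In particular, the attainable guarantees form a convex set, although an average of two score rules need not be a score rule.

Clearly, (c) implies (a). We show next that (b) implies (c), and in Section 4 that (a) implies (b).

### 3.2 Construction of the linear rule

As in the analysis of Kalai and Vempala [10], we split the regret into the regret of the next iterate and a movement term. We then express the gains through the log-scores, so that the bound becomes linear in the unknown coefficients.

**Proof that (b) implies (c)**
Fix $N$. For a scenario $\omega$, define the triangular array $Z(\omega)_{il}:=1_{i<\kappa}\langle u-q_i,\theta_l\rangle$, where $1\le l\le i<N$, and the number
$$f(\omega):=\sum_{1\le i<\kappa}\big(\|q_i-q_{i-1}\|_1-4\,\mathrm{KL}(q_i\|q_{i-1})\big)-\sqrt N\,r(\kappa/N,u).$$
By Lemma 2.1, the Cauchy–Schwarz inequality, and (3) with $t_i=i/N$, every finite mixture of scenarios with $EZ=0$ satisfies $Ef\le0$. Hence the convex hull of the points $(Z(\omega),f(\omega))$ misses the ray $\{0\}\times(0,\infty)$. Separating these two sets, we find $(M,a)\ne0$ with $a\ge0$ and
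$$\sum_{1\le i<\kappa}\Big\langle u-q_i,\sum_{l=1}^iM_{il}\theta_l\Big\rangle+af(\omega)\le0\qquad\text{for all }\omega.\tag{4}$$

Suppose that $a=0$, and let $i$ be the first nonzero row of $M$. Take $\kappa=i+1$, and choose the $\theta_l$ so that $\sum_lM_{il}\theta_l$ is not a multiple of $\mathbf 1$. Since $q_i$ has positive entries, some vertex $u$ violates (4). We may therefore assume that $a=1$.

Choose $\beta\in[4,5]$ with $M_{ii}+\beta\ne0$ for all $i$. Given the gains, define $\theta_1,\dots,\theta_{N-1}$ by the triangular system
$$\sum_{l=1}^iM_{il}\theta_l+\beta(\theta_i-\theta_{i-1})=g_i,$$
and play $x_{i+1}:=q_i$. This is a linear rule. For $t\le N$, its regret against $u$ is at most
$$2+\sum_{1\le i<t}\big(\langle u-q_i,g_i\rangle+\|q_i-q_{i-1}\|_1\big).$$
By (1), the terms $\beta(\theta_i-\theta_{i-1})$ contribute at most $\beta d(u)-\beta\sum_{i<t}\mathrm{KL}(q_i\|q_{i-1})$ to this sum. Inequality (4) with $\kappa=t$ now gives the bound in (c). It holds for every rearrangement of $u$ because $r$ and $d$ are symmetric. ■

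## 4 A lower bound for all score rules

### 4.1 Plans with small steps

Our adversary follows a refined plan, which we call a script. A script with $K$ blocks is a random object with finitely many values. It consists of a comparator $u$, a number $\bar k\in\{0,\dots,K\}$ of *played* blocks, vectors $\vartheta_0=0,\vartheta_1,\dots,\vartheta_K$, and points $a_k,b_k\in\Delta_n$ for $1\le k\le K$. These two points are the bets that the adversary wants to see at the beginning and at the end of block $k$. We write
$$E_k[\,\cdot\,]:=E[1_{k\le\bar k}\,\cdot\,],\qquad J_k:=E_k\langle u-a_k,\vartheta_k\rangle,\qquad W_k:=E_k\,v(a_k).$$

**Definition 4.1** *A $(C,\delta)$-script satisfies the following conditions for all $k$.*

*(S1) Its law is invariant under permutations of the experts.*

*(S2) $E_k\langle u-a_k,\vartheta_l\rangle=0$ for $l<k$, and $E_k\langle u-b_k,\vartheta_l\rangle=0$ for $l\le k$.*

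*(S3) The entries of $a_k$ and $b_k$, and the number $W_k$, are at least $1/C$. Moreover,*
$$K\le C\delta^{-2},\qquad\|\vartheta_k\|\le C,\qquad\delta^2/C\le J_k\le C\delta^2,\qquad E\|\vartheta_k-\vartheta_{k-1}\|^2\le C\delta^2.$$

*(S4) For $0\le s\le1$, we have $E\|(1-s)a_k+sb_k-\operatorname{sm}((1-s)\vartheta_{k-1}+s\vartheta_k)\|^2\le C\delta^{8/3}$.*

**Lemma 4.1** *Fix $\epsilon>0$, a balanced plan, and times for which the right-hand side of (3) is positive. There is a constant $C$ such that, for arbitrarily small $\delta>0$, there are a $(C,\delta)$-script and durations $\tau_k>0$ with $\sum_k\tau_k\le1$,*
$$\sum_k\sqrt{\tau_kJ_kW_k}\ge(1-\epsilon)\sum_i\sqrt{2(t_i-t_{i-1})I_iV_i},$$
*and $E\,r(\sum_{k\le\bar k}\tau_k,u)\le E\,r(t_\kappa,u)$ for every guarantee $r$.*

The proof is given in the Appendix. Letting $\delta\to0$ and then $\epsilon\to0$, we see that the next theorem completes the proof of Theorem 3.1.

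**Theorem 4.1** *There are $\delta_0,C'>0$, depending only on $C$ and $n$, with the following property. For every attainable guarantee $r$, every $(C,\delta)$-script with $\delta\le\delta_0$, and all durations $\tau_k>0$ with $\sum_k\tau_k\le1$,*
$$E\,r\Big(\sum_{k\le\bar k}\tau_k,\,u\Big)\ge\sum_k\sqrt{\tau_kJ_kW_k}-C'\delta^{1/4}.$$

The adversary has three components. The first is a random bridge with a drift, a randomized form of the loops and straight lines of [8]. The second is a small correction that pushes each score towards a prescribed value. The third is a large random drift common to all experts, which ensures that only the linear part of each correction matters on average. This use of a diffuse shift is in the spirit of the Hunt–Stein argument in statistics (see [11]). Condition (S2) and the choice of the bridge then cancel the linear part.

We fix the script and the durations, and we let $T\to\infty$ along the rules $A_T$ of Definition 3.1. Constants in $O(\cdot)$ may depend on all fixed data, but not on the round. The symbol $\lesssim$ denotes an inequality that holds for large $T$, up to a factor depending only on $C$ and $n$.

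### 4.2 The adversary

Let $h:=T^{-1/4}$ and $\zeta:=T^{-1/8}$. For block $k$, we set
$$m_k:=2\Big\lfloor\frac{(1-\delta)\tau_kT}2\Big\rfloor,\quad m'_k:=\lfloor\delta\tau_kT\rfloor,\quad\eta_k:=\sqrt{\frac{J_k}{m_kW_k}},\quad\lambda_k:=\frac{\delta^{-4/3}}{\sqrt{m_k}}.$$
Let $D_k$ be the vector $(\vartheta_k-\vartheta_{k-1})/\eta_k$ with its coordinates rounded down to even integers. We omit the index $k$ when the block is clear. By (S3),
$$\delta^2\lesssim\eta^2m\lesssim\delta^2,\qquad E\|D\|^2\lesssim m,\qquad\|D\|=O(\sqrt T).$$

**Algorithm 4.1 (Nominal gains)** *Draw the script. For each block $k\le K$, played or not, use fresh randomness as follows.*

1. *Draw a splitting $\sigma$ of $a_k$. Fill an urn with $m/2$ balls that carry the label $+1$ and the vector $\sigma$, and $m/2$ balls that carry the label $-1$ and the vector $-\sigma$.*
2. *For each $j$, flip coordinate $j$ on $|D_j|/2$ balls, chosen uniformly among those of the appropriate sign, so that the vectors sum to $D$. These are the signal vectors.*
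3. *Draw $\Theta$ such that $\Theta/h$ has a fixed smooth density supported in $[-1,1]$. Draw $m'$ cover vectors $\pm\mathbf 1$ whose signs, given $\Theta$, are independent with mean $\Theta$.*
4. *Output the $m+m'$ vectors in uniformly random order.*

This produces a sequence $w_t\in\{\pm1\}^n$ of length at most $T$. Let $\phi_t:=\sum_{t'<t}\eta_{k(t')}w_{t'}$, where $k(t')$ is the block of round $t'$. Let $\operatorname{clip}$ denote the coordinatewise projection on $[-\zeta,\zeta]$. The actual gains are defined recursively by
$$z_t:=-\operatorname{clip}\big(\lambda(U_t-\phi_t-\gamma_t\mathbf 1)\big),\qquad g_t:=(1-\zeta)w_t+z_t\in[-1,1]^n.\tag{5}$$
Here $U_t$ is the vector of log-scores of $A_T$. The deterministic number $\gamma_t$ is chosen so that $Ez_{t,1}=0$, which is possible by continuity. By induction, *$z_{t,j}$ is a deterministic function of $w_{1,j},\dots,w_{t-1,j}$.* This property relies on $A_T$ being a score rule.

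Consider a round $t$ of block $k$. Suppose that $l$ rounds of the block have elapsed, of which $i$ were signal rounds, and let $s:=i/m$. Let $X$ be the sum of these $i$ signal vectors and $\xi$ the sum of their labels. Define $F$ by $X=sD+\xi\sigma+F$. Conditionally on the script, the urns, and $i$, we have
$$E\xi=0,\quad EF=0,\quad E\xi^2=\frac{i(m-i)}{m-1},\quad E\|F\|^2=O(T^{-1/2})E\xi^2,\quad E\xi^4\le12(E\xi^2)^2.\tag{6}$$
The first four relations follow from the mean and variance formulas for sampling without replacement, since $F$ is the centered contribution of $O(\sqrt T)$ flips. The last one follows from Theorem 2.1, applied to the drawn or to the remaining balls, which gives $E\xi^4\le3\min\{i,m-i\}^2$. Given $i$, the variable $\xi$ is symmetric and independent of the script and the urns.

Project $\xi$ on $[-\sqrt{m/\delta},\sqrt{m/\delta}]$, and rescale the result to a variable $\tilde\xi$ with $E[\tilde\xi\xi\mid i]=E[\xi^2\mid i]$. For $i\in\{0,m\}$, we set $\tilde\xi:=0$. By (6), we have $E[\xi^2;\xi^2>m/\delta]\le12\delta E\xi^2$, so the scaling factor lies between $1$ and $1/(1-12\delta)$. Thus, given $i$,
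$$E\tilde\xi=0,\qquad|\tilde\xi|\le2|\xi|,\qquad\eta|\tilde\xi|\lesssim\sqrt\delta,\qquad\eta^2E(\tilde\xi-\xi)^2\lesssim\delta^3.\tag{7}$$
We define the *reference bet* and its residual by
$$\bar\pi:=(1-s)a+sb,\qquad\pi_t:=\bar\pi+\eta\tilde\xi H(a)\sigma,\qquad\rho_t:=u-\pi_t.$$
For small $\delta_0$, the point $\pi_t$ lies in $\Delta_n$ and has entries at least $1/(2C)$.

Let $\mathcal F_{t-1}$ be generated by the script, the splittings and urns, the biases $\Theta$, the types (signal or cover) of all rounds, and the draws made before round $t$. Then $x_t$, $z_t$, and $\pi_t$ are $\mathcal F_{t-1}$-measurable. The drift $\bar w_t:=E[w_t\mid\mathcal F_{t-1}]$ equals $\Theta\mathbf 1$ in a cover round. In a signal round,
$$\bar w_t=\frac Dm-\frac{\xi\sigma+F}{m-i},\qquad E\big[\|\bar w_t\|^2\mid\text{types}\big]\lesssim\frac1{m-i}.\tag{8}$$
The expected regret against $u$ over the played blocks is
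$$(1-\zeta)\sum_tE_k\langle\rho_t,\bar w_t\rangle+\sum_tE_k\langle\rho_t,z_t\rangle-\sum_tE_k\langle x_t-\pi_t,(1-\zeta)\bar w_t+z_t\rangle,\tag{9}$$
where $k=k(t)$. We estimate the three sums in turn.

### 4.3 The regret of the reference bet

**Lemma 4.2** *We have $\sum_tE_k\langle\rho_t,\bar w_t\rangle=\sum_k\sqrt{m_kJ_kW_k}+O(T^{1/4})$. Moreover, for every expert $j$ and every $k'<k$,*
$$E_k[\rho_{t,j}\mid i]=0,\qquad E_k[\rho_{t,j}D_{k',j}\mid i]=O(1),\qquad E_k[\rho_{t,j}X_j\mid i]=O(T^{1/4}).\tag{10}$$

**Proof**
We condition on the types of all rounds. By (S2) and the identity $J/\eta=\eta mW$,
$$E_k\langle\rho_t,D_{k'}\rangle=O(1),\qquad E_k\langle\rho_t,D\rangle=(1-s)\eta mW+O(1).$$
By (6) and (7),
$$E_k\langle\rho_t,\xi\sigma+F\rangle=-\eta\big(W+O(T^{-1/4})\big)\frac{i(m-i)}{m-1}.$$
With (8), a signal round thus contributes $\eta W+O(T^{-3/4})$. A cover round contributes nothing, because $\langle\rho_t,\mathbf 1\rangle=0$. As $\eta mW=\sqrt{mJW}$, the first claim follows.

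The same identities give $E_k\langle\rho_t,X\rangle=O(T^{1/4})$. Algorithm 4.1 treats the experts symmetrically, so by (S1) each coordinate carries one $n$-th of these expected scalar products. This proves (10). ■

**Lemma 4.3** *We have $\sum_t|E_k\langle\rho_t,z_t\rangle|=O(T^{3/8}\ln T)$.*

**Proof**
It suffices to show that every function $G$ of $w_{1,j},\dots,w_{t-1,j}$ with $|G|\le1$ satisfies, uniformly in $G$,
$$E_k[\rho_{t,j}G]=O\big(\sqrt T/(l+1)\big).\tag{11}$$
Indeed, we then take $G=z_{t,j}/\zeta$ and sum over $t$ and $j$.

Permuting the rounds of an earlier block, or the $l$ elapsed rounds of block $k$, preserves the joint law of the script and the draws, and leaves $\rho_t$ unchanged. Averaging over these permutations, we may assume that $G$ depends only on the number of entries $+1$ seen so far in each block. We extend $G$ by zero to $\mathbb Z^k$. Write the vector of these counts as $Y+Y'$, where $Y$ comes from the signal rounds and $Y'$ from the cover rounds.

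We now condition on $i$. This fixes the number $c_{k'}$ of elapsed cover rounds in each block $k'\le k$. The coordinates of $Y'$ are independent of each other and of $(Y,\rho_t,\bar k)$. A coordinate with $c$ rounds has the law
$$P_c(y)=\int B_{c,y}(p)\varphi(p)\,dp,\qquad B_{c,y}(p):=\binom cyp^y(1-p)^{c-y},$$
where $\varphi$ is the density of $(1+\Theta)/2$. We have $B'_{c+1,y}=(c+1)(B_{c,y-1}-B_{c,y})$. Integrating by parts, we see that the first and second differences of $P_c$ have $1$-norms at most $\|\varphi'\|_1/(c+1)$ and $\|\varphi''\|_1/(c+1)^2$.

Put $\chi_{k'}:=1/(h(c_{k'}+1))$ and $\bar G(y):=EG(y+Y')$. The forward differences of $\bar G$ therefore satisfy
$$\nabla_{k'}\bar G=O(\chi_{k'}),\qquad\nabla_{k'}\nabla_{k''}\bar G=O(\chi_{k'}\chi_{k''}).$$
Let $y:=(m_1/2,\dots,m_{k-1}/2,\lfloor i/2\rfloor)$. Summing the increments of $\bar G$ along a shortest lattice path from $y$ to $Y$, we obtain
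$$\bar G(Y)=\bar G(y)+\sum_{k'\le k}(Y_{k'}-y_{k'})\nabla_{k'}\bar G(y)+O\Big(\sum_{k'\le k}\chi_{k'}^2(Y_{k'}-y_{k'})^2\Big).$$
For $k'<k$, we have $Y_{k'}-y_{k'}=D_{k',j}/2=O(\sqrt T)$ and $\chi_{k'}=O(T^{-3/4})$. Also, $Y_k-y_k$ differs from $X_j/2$ by a constant in $\{0,1/2\}$, and $EX_j^2=O(l)$ by (6). Hence (10) yields
$$E_k[\rho_{t,j}G\mid i]=O\big(T^{-1/2}+T^{1/4}\chi_k+(l+1)\chi_k^2\big).$$
Finally, $c_k$ is hypergeometric, with $l$ draws and a success probability $p\ge\delta/2$. By Theorem 2.1,
$$E\frac1{(c_k+1)(c_k+2)}\le\frac1{p^2(l+1)(l+2)}.$$
Thus $E\chi_k^2=O(\sqrt T/(l+1)^2)$, and (11) follows. ■

### 4.4 Comparing the rule with the reference bet

We first show that the clipping in (5) is rarely active.

**Lemma 4.4** *We have $\sum_tE\|z_t\|=O(T^{3/4})$.*

**Proof**
By (8) and $|\Theta|\le h$, we have $\sum_tE\|\bar w_t\|=O(T^{3/4})$. Splitting $\phi_t$ into a martingale and its drift, we get $E\|\phi_t\|=O(T^{1/4})$.

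Take $n$ independent copies of the whole construction. Run $A_T$ in an auxiliary game in which expert $j$ receives her gains from copy $j$. Her scores are then also those of copy $j$. In the rest of this proof, coordinate $j$ of $w_t$, $\bar w_t$, $\phi_t$, $U_t$, and $z_t$ is taken from copy $j$, and $x_t=\operatorname{sm}(U_t)$. The regret against $\bar e$ in this game is at most $R_T(A_T,\bar e)=O(\sqrt T)$. Therefore
$$\sum_tE\langle\bar e-x_t,z_t\rangle\le O(T^{3/4}).\tag{12}$$
Let $z':=-\operatorname{clip}(\lambda(U_t-\gamma_t\mathbf 1))$, so that $\|z'-z_t\|\le\lambda\|\phi_t\|$. With $y_j:=\max_{j'}U_{t,j'}-U_{t,j}$, we have $x_{t,j}\le e^{-y_j}$ and $z'_j\le\min z'+\lambda y_j$. Hence $\langle x_t,z'\rangle\le\min z'+\lambda n$. It follows that, for every $j$,
$$\frac{|z_{t,j}-z_{t,1}|}n\le\langle\bar e,z_t\rangle-\min z_t\le\langle\bar e-x_t,z_t\rangle+\lambda n+2\lambda\|\phi_t\|.$$
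By (12), we obtain $\sum_tE|z_{t,j}-z_{t,1}|=O(T^{3/4})$. For $j\ne1$, independence and $Ez_{t,1}=0$ give $E|z_{t,j}|\le E|z_{t,j}-z_{t,1}|$. The triangle inequality then covers $j=1$. Each $z_{t,j}$ has the same law in the original game. ■

**Lemma 4.5** *We have $\sum_tE_k\langle x_t-\pi_t,(1-\zeta)\bar w_t+z_t\rangle\lesssim\delta^{1/4}\sqrt T$.*

**Proof**
Let $\varepsilon_t$ be the vector $\phi_t-\ln\pi_t$, shifted by a multiple of $\mathbf 1$ so that its coordinates sum to zero. Up to multiples of $\mathbf 1$,
$$\phi_t=(1-s)\vartheta_{k-1}+s\vartheta_k+\eta\xi\sigma+\eta F+O(T^{-1/2}).$$
We expand $\ln\pi_t$ around $\bar\pi$ and use $(H(a)\sigma)_j/a_j=\sigma_j-\langle a,\sigma\rangle$. This gives
$$\|\varepsilon_t\|\lesssim\|\bar\pi-\operatorname{sm}((1-s)\vartheta_{k-1}+s\vartheta_k)\|+\eta|\tilde\xi-\xi|+\eta|\tilde\xi|\,\|b-a\|+\eta^2\tilde\xi^2+\eta\|F\|+O(T^{-1/2}).$$
Conditions (S3) and (S4) imply $E\|b-a\|^2\lesssim\delta^2$. With (S4), (6), and (7), we conclude that
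$$E\big[\|\varepsilon_t\|^2\mid\text{types}\big]\lesssim\delta^{8/3}=\frac1{\lambda^2m}.\tag{13}$$

Set $y:=U_t-\phi_t-\gamma_t\mathbf 1+\varepsilon_t$ and $z^*:=-\operatorname{clip}(\lambda y)$. Then $\|z^*-z_t\|\le\lambda\|\varepsilon_t\|$, and $x_{t,j}$ is proportional to $\pi_{t,j}e^{y_j}$. As $z_j^*$ is a nonincreasing function of $y_j$, we always have $\langle x_t-\pi_t,z^*\rangle\le0$. If $\|z^*\|<\zeta$, Pinsker's inequality gives
$$\langle x_t-\pi_t,z^*\rangle=-\lambda\langle x_t-\pi_t,\ln x_t-\ln\pi_t\rangle\le-\lambda\|x_t-\pi_t\|_1^2.$$
In all cases, this scalar product is thus at most $-\lambda\|x_t-\pi_t\|_1^2+4\lambda\|z^*\|/\zeta$.

Let $Q_t:=\lambda\|\varepsilon_t\|+\|\bar w_t\|$ in a signal round, and $Q_t:=\lambda\|\varepsilon_t\|$ in a cover round. Maximizing over $\|x_t-\pi_t\|_1\in[0,2]$, we get
$$\langle x_t-\pi_t,(1-\zeta)\bar w_t+z_t\rangle\le\min\{Q_t^2/\lambda,\,2Q_t\}+4\lambda\|z^*\|/\zeta.$$
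The right-hand side is nonnegative, so we may replace $E_k$ by $E$. By Lemma 4.4 and (13), its last term contributes $O(T^{3/8})$ in total. By (8) and (13), its first term contributes in one block at most a multiple of
$$\frac1\lambda+\sum_{p=1}^m\min\Big\{\frac1{\lambda p},\frac1{\sqrt p}\Big\}\lesssim\frac{1+\ln(\lambda^2m)}\lambda\lesssim\sqrt m\,\delta^{4/3}\ln(1/\delta).$$
It remains to note that $\sum_k\sqrt{m_k}\le\sqrt{KT}\lesssim\sqrt T/\delta$. ■

**Proof of Theorem 4.1**
We insert Lemmas 4.2, 4.3, and 4.5 into (9). The expected regret, divided by $\sqrt T$, has a lower limit of at least $\sqrt{1-\delta}\sum_k\sqrt{\tau_kJ_kW_k}$ minus a multiple of $\delta^{1/4}$. By (S3), this sum is $\lesssim1$, so the factor $\sqrt{1-\delta}$ can be absorbed in the error term.

The played blocks contain at most $T\sum_{k\le\bar k}\tau_k$ rounds. Since the script takes finitely many values, the upper limit of the same quantity is at most $E\,r(\sum_{k\le\bar k}\tau_k,u)$. ■

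## 5 Optimal constants

### 5.1 Unknown number of rounds

For nondecreasing $\beta_t>0$, the linear rule $U_t=\beta_t^{-1}\sum_{l<t}g_l$ has a regret of at most $\beta_{T+1}d(u)+\sum_{t\le T}1/(2\beta_t)$ against $u$ (Theorem 1 in [12]). With $\beta_t\sim\nu\sqrt t$, as in Section 4.5 of [2], this bound is $(\nu d(u)+1/\nu+o(1))\sqrt T$. For even $n$, no score rule improves on this family.

**Theorem 5.1** *Let $A$ be a score rule, let $c(u):=\limsup_TR_T(A,u)/\sqrt T$, and assume that $c(e_1)<\infty$. Then there is a number $\nu>0$ such that*
$$c(u)\ge\nu\,d(u)+v_n/\nu\qquad\text{for all }u\in\Delta_n.$$
*In particular, $c(e_1)\ge2\sqrt{v_n\ln n}$.*

**Proof**
The guarantee $r(\tau,u):=c(u)\sqrt\tau$ is attainable. By homogeneity, (3) holds without the restriction $t_N\le1$.

Let $u$ be a random comparator with positive entries and finitely many values, and let $D:=E\,d(u)$. Fix $\gamma>1$. Independently of $u$, draw $B\in\{1,\dots,P\}$ with $\Pr(B>i)=\gamma^{-i}$ for $i<P$. Set $\kappa:=B+1$, $\theta_i:=0$ for $i<B$, and $\theta_B:=\ln u$. Each scalar product in (2) vanishes, so this plan is balanced.

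We take $t_i:=\gamma^{2i}$ for $i\ge1$. For $1\le i<P$, we have
$$I_i=(\gamma-1)\gamma^{-i}D,\qquad V_i\ge\gamma^{-i}v_n,\qquad t_i-t_{i-1}\ge(1-\gamma^{-2})\gamma^{2i}.$$
Therefore, (3) yields
$$\gamma\big((P-1)(\gamma-1)+\gamma\big)\,E\,c(u)\ge(P-1)\sqrt{2(1-\gamma^{-2})(\gamma-1)v_nD}.$$
Letting $P\to\infty$ and then $\gamma\downarrow1$, we obtain $E\,c(u)\ge2\sqrt{v_nD}$.

Thus the convex hull of the points $(d(u),c(u))$, for positive $u$, misses the open convex set $\{(D,y):D>0,\ y<2\sqrt{v_nD}\}$. A separating line cannot be vertical, because $d(u)>0$ for some $u$. It has the form $y=\nu D+a$ and lies above the open set, which forces $\nu>0$ and $a\ge v_n/\nu$. The inequality extends to the boundary of $\Delta_n$, since $d$ is continuous and $c$ does not increase towards $\bar e$. ■

Theorem 5.1 also gives $c(\bar e)c(e_1)\ge v_n\ln n$. Hence score rules cannot achieve the bound $O(\sqrt{T(1+d(u))})$ with a constant independent of $n$, which parameter-free methods such as [13] attain when combined with the doubling trick.

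### 5.2 Known number of rounds

**Theorem 5.2** *Let $R_T^*$ be the infimum of $R_T(A,e_1)$ over all score rules. For fixed $n$,*
$$\Big(\sqrt{2v_n\ln(n/2)+\ln2}-o(1)\Big)\sqrt T\le R_T^*\le\sqrt{2T\ln(n/\sqrt2)}+\ln n+1.$$
*For even $n$, the leading terms coincide.*

**Proof**
We begin with the upper bound. Let
$$b:=\sqrt{\frac T{2\ln(n/\sqrt2)}},\qquad b_t:=\min\Big\{b,\sqrt{\frac{T+1-t}{\ln2}}\Big\},\qquad\beta_t:=1+b_t.$$
Note that $b^2\ln2\le T$, so $b_0=b$. With $S_t:=\sum_{l\le t}g_l$, we play $x_t:=\operatorname{sm}(S_{t-1}/\beta_t)$. Consider
$$\Phi_t(S):=\beta_t\ln\sum_je^{S_j/\beta_t}=\max_{x\in\Delta_n}\big\{\langle x,S\rangle+\beta_t(\ln n-d(x))\big\}.$$
Bernstein's bound $\ln Ee^{Y/\beta}\le EY^2/(2\beta(\beta-2/3))$, valid for centered $Y\le2$ and $\beta>2/3$, gives
$$\Phi_t(S_t)-\Phi_t(S_{t-1})\le\langle x_t,g_t\rangle+v(x_t)/(2b_t).$$
The binary entropy of $p$ is at least $4p(1-p)\ln2$ [14], so $\ln n-d(x)\ge v(x)\ln2$. The maximum formula then gives
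$$\Phi_t(S_{t-1})-\Phi_{t-1}(S_{t-1})\le-(b_{t-1}-b_t)\,v(x_t)\ln2.$$
We have $v\le1$, and $(b_{t-1}-b_t)\ln2\le1/(2b_t)$ because $b_{t-1}^2-b_t^2\le1/\ln2$. Hence the regret is at most
$$(1+b)\ln n+\sum_{t=1}^T\frac1{2b_t}-(b-b_T)\ln2.$$
Comparing with an integral, we bound the sum by $T/(2b)+(b\ln2)/2$. As $b_T\ln2\le1$, the upper bound follows.

For the lower bound, the constant guarantee $r:=\liminf_TR_T^*/\sqrt T$ is attainable. Draw, independently and uniformly, an ordered pair $(j,j')$ of distinct experts, an index $B\in\{1,\dots,P\}$, and an index $B'\in\{P+1,\dots,2P\}$. Let $\kappa:=2P+1$ and
$$u:=(1-\epsilon)e_j+\epsilon\bar e,\qquad u':=(1-\epsilon)\frac{e_j+e_{j'}}2+\epsilon\bar e.$$
Let $q_i$ equal $\bar e$ for $i<B$, $u'$ for $B\le i<B'$, and $u$ afterwards, with $\theta_i:=\ln(nq_i)$. This plan is balanced because $E[u\mid B,B',q_1,\dots,q_i]=q_i$. In the limit $\epsilon\to0$, we have for $1\le i\le P$
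$$I_i=\frac{\ln(n/2)}P,\qquad V_i\ge v_n,\qquad I_{P+i}=\frac{\ln2}P,\qquad V_{P+i}=1-\frac iP.$$
The supremum of the right-hand side of (3) over the times is $\sqrt{2\sum_iI_iV_i}$. We conclude by letting $P\to\infty$. ■

## 6 Appendix

### 6.1 From balanced plans to scripts

**Proof of Lemma 4.1**
We apply a uniformly random permutation to the experts, and we shift each $\theta_i$ so that its coordinates sum to zero. This changes neither (2) nor (3). We call the step from $\theta_{i-1}$ to $\theta_i$ *period $i$*, and we say that it is *active* if $I_i>0$. In that case, $V_i>0$ as well. The other periods receive no blocks; in them, $\theta_i=\theta_{i-1}$ whenever $i<\kappa$.

Fix an integer $\Lambda\ge1$. For a large integer $L$, we set $\delta:=L^{-3}$ and $\alpha:=L^{-5}$. The constants below may depend on the plan and on $\Lambda$, but not on $L$.

For an active period $i$, define $\theta(s):=(1-s)\theta_{i-1}+s\theta_i$ and $q(s):=\operatorname{sm}(\theta(s))$ on $\{i<\kappa\}$. By (2),
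$$\psi(s):=E\big[1_{i<\kappa}\langle u-q(s),\theta_i-\theta_{i-1}\rangle\big]=E\big[1_{i<\kappa}\langle q_i-q(s),\theta_i-\theta_{i-1}\rangle\big].$$
This function is smooth, with $\psi(1)=0$ and $\int_0^1\psi=I_i$. Also, $\psi'<0$ on $[0,1]$, as $-\psi'(s)$ is the expected variance of $\theta_i-\theta_{i-1}$ under $q(s)$. We write $\psi_k:=\psi(k/L)$.

**1. The script.** Each active period consists of $\Lambda L^5$ *stages* of $L$ blocks. Draw independent indices $G_i$ with $\Pr(G_i=g)=\alpha(1-\alpha)^{g-1}$ for $g\ge1$. The scenario *enters* period $i$ if $\kappa\ge i$ and $G_{i'}\le\Lambda L^5$ for all active $i'<i$. The latter condition has a probability $p_i\ge(1-e^{-\Lambda})^N$. In stage $g$ of period $i$, a scenario that has entered is

- *waiting*, if $G_i>g$;
- *moving*, if $G_i=g$ and $\kappa>i$;
- *arrived*, if $G_i<g$ and $\kappa>i$.

In all other cases the stage is not played; we then keep $\vartheta$ constant and set $a_k=b_k=\operatorname{sm}(\vartheta)$. The played blocks form an initial segment and belong to periods $i\le\kappa$.

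A waiting scenario *rests* at $q_{i-1}$, and an arrived scenario rests at $q_i$. Let $\sigma$ be a splitting of the resting point. For $0\le k\le L$, we define:

| state | $\vartheta^k$ | $\pi^k$ |
|---|---|---|
| moving | $\theta(k/L)$ | $q(k/L)$ |
| arrived | $\theta_i+\xi_k\sigma$ | $q_i+\xi_kH(q_i)\sigma$ |
| waiting | $\theta_{i-1}+\xi_k\sigma$ | $q_{i-1}+\xi_kH(q_{i-1})\sigma+1_{i<\kappa}\frac\alpha{1-\alpha}(q_i-q(k/L))$ |

Block $k$ of the stage leads from $\vartheta^{k-1}$ to $\vartheta^k$, with $a=\pi^{k-1}$ and $b=\pi^k$. To define the noise $\xi_k$, let $w:=p_i\alpha(1-\alpha)^{g-1}$, which is of exact order $\alpha$, and
$$V':=E[v(\text{resting point});\ \text{resting}]\ge p_i(1-\alpha)V_i.$$
The numbers $c_l:=l/(L\psi_l)$ increase for $0\le l<L$. With fresh independent uniform signs $\epsilon_l$, we set $\xi_0=\xi_L=0$ and
$$\xi_k:=\sqrt{w/V'}\;\psi_k\sum_{l=1}^k\epsilon_l\sqrt{c_l-c_{l-1}}\qquad(0<k<L).$$
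Then
$$V'E[\xi_k\xi_l]=w\frac lL\psi_k\quad(l\le k),\qquad|\xi_k|=O(\sqrt{\alpha L})=O(L^{-2}).\tag{14}$$
The values of $\vartheta$ agree at the ends of consecutive stages, and (S1) holds by construction.

**2. Condition (S2).** Let $\rho^k:=u-\pi^k$ if the stage is played, and $\rho^k:=0$ otherwise. We first show that $E\langle\rho^k,\vartheta\rangle=0$ when $\vartheta$ is $\vartheta^0$ or any earlier value. The noises of different stages are centered and independent, so we may delete them. We condition on the indices $G_{i'}$ with $i'<i$, and we may assume that they allow entry.

Given a value $G_i<g$, the residual is $1_{i<\kappa}(u-q_i)$, and $\vartheta$ is a fixed linear combination of $\theta_1,\dots,\theta_i$. Given $G_i\ge g$, the vector $\vartheta$ is a fixed linear combination of $\theta_1,\dots,\theta_{i-1}$, and the residual, averaged over $G_i$, equals
$$\alpha\,1_{i<\kappa}(u-q_i)+(1-\alpha)\,1_{i-1<\kappa}(u-q_{i-1}).$$
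In both cases, the claim follows from (2).

Within the stage, we therefore have for all $k$ and $l$
$$E\langle\rho^k,\vartheta^l\rangle=E\langle\rho^k,\vartheta^l-\vartheta^0\rangle=w\frac lL\psi_k-V'E[\xi_k\xi_l].\tag{15}$$
By (14), this vanishes for $l\le k$, which proves (S2).

**3. Conditions (S3) and (S4).** For block $k$ of the stage, (15) gives
$$J_k=\frac wL\big(\psi_{k-1}+(k-1)(\psi_{k-1}-\psi_k)\big).$$
The bracket lies between the minimum and the maximum of $-\psi'$. Hence $J_k$ is of exact order $\alpha/L=\delta^2$. Similarly, (14) gives
$$E(\xi_k-\xi_{k-1})^2=\frac w{V'L}\big(\psi_k+(k-1)(\psi_{k-1}-\psi_k)\big)=O(\delta^2).$$
Moving scenarios have probability at most $\alpha$ and steps $O(1/L)$, so $E\|\vartheta^k-\vartheta^{k-1}\|^2=O(\delta^2)$. There are $O(L^6)=O(\delta^{-2})$ blocks, and $W_k\ge V'-O(L^{-2})$. As the plan takes finitely many values, the vectors $\vartheta^k$ are bounded and the entries of $\pi^k$ are bounded away from zero for large $L$. This proves (S3).

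The difference in (S4) is $O(\max_k\xi_k^2+\alpha)=O(L^{-4})$ for a resting scenario and $O(L^{-2})$ for a moving one. Its mean square is thus $O(L^{-8}+\alpha L^{-4})=O(\delta^{8/3})$.

**4. The durations.** The numbers $J_k$ of one stage sum to
$$\frac wL\Big(\psi_0+2\sum_{k=1}^{L-1}\psi_k\Big)=w\big(2I_i+o(1)\big).$$
The numbers $w$ of one period sum to at least $p_i(1-e^{-\Lambda})$. We divide the time $t_i-t_{i-1}$ among the blocks of period $i$ in proportion to $J_k$. These blocks then satisfy
$$\sum_k\sqrt{\tau_kJ_kW_k}\ge\sqrt{(t_i-t_{i-1})\Big(\sum_kJ_k\Big)\min_kW_k}\ge\big((1-e^{-\Lambda})^{N+1}-o(1)\big)\sqrt{2(t_i-t_{i-1})I_iV_i}.$$
We choose $\Lambda$ large, and then $L$ large. Finally, the played blocks have a total duration of at most $t_\kappa$, so the last claim follows from the monotonicity and the symmetry of $r$. ■
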